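# Circumnavigation of a Brownian Source Using Distance Measurements: The Optimal Escape Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a source that drifts in $\mathbb R^n$, $n\ge2$, as a Brownian motion of intensity $\sigma^2$, and an agent that is to circumnavigate it. The agent chooses its velocity subject to a speed limit $v$, and measures only its own position and its exact distance from the source. We show that the longest mean time for which it can keep the source within a distance $r$ is $\exp\{(1+o(1))\,vr/(\sigma^2\sqrt n)\}$ as $r\to\infty$. This exponent is $2\sqrt n$ times smaller than when the position of the source is measured. It is attained by an explicit dual control law, which can be wrapped around any circumnavigation law that respects the speed limit. No causal law has a larger exponent, even if it is randomized and knows where the source starts. We also show that nothing is lost close to the orbit. If the agent starts on a persistently spanning orbit of speed at most $v/2$, then for every sufficiently small fixed range tolerance, distance and position measurements give the same exponent as $\sigma\to0$.

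## I. Introduction

An agent that monitors an unknown source by circling it needs to know where the source is. When only distance is sensed, that knowledge must come from the agent's own motion. Shames, Dasgupta, Fidan and Anderson [1] solved this problem for a stationary source, using the estimator of [3]. They observed that it is a dual control problem in the sense of Feldbaum [6], and they asked what happens under drift. This paper solves that dual control problem, to leading exponential order, when the drift is Brownian and the aim is to avoid losing the source.

Several later papers treat moving sources. In [2] the law of [1] is shown to have a small error under slow drift. Range-based laws for nonholonomic vehicles and targets of bounded speed and acceleration appear in [4], [5]. These results analyze particular laws. Brownian targets have been studied when the relative position is measured [9], [10], and escape probabilities are a classical criterion in that setting [11].

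When only the magnitude of the state is measured, even the scalar integrator is a hard dual control problem. Alspach [7] treated it by approximating the posterior. Kjellqvist [8] obtained a suboptimal law with finite gain, using the fact that each measurement is consistent with finitely many states. Here each measurement is consistent with a whole sphere. We know of no earlier determination of the optimal escape exponent under distance measurements.

Our main result is that this exponent, per unit of distance and for large distances, equals $v/(\sigma^2\sqrt n)$. A rough calculation explains the value. If the bearing of the source is uniformly distributed, the agent's contribution to the range rate has mean square at most $v^2/n$. The source can mask this contribution and produce a range rate $q$, at a cost in log-probability of $(v^2/n+q^2)/(2\sigma^2)$ per unit time. The cost per unit of distance is least at $q=v/\sqrt n$.

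Two things must be proved. First, some law must guard against every other way of escaping. Second, the agent must be unable to profit from the fact that its motion makes the bearing nonuniform. For the first we couple the range to the completion of squares familiar from the $H^\infty$ analysis of the LMS algorithm [12]. For the second we construct a continuum of source motions that give the same measurements. Their bearings move by Möbius transformations, as the direction of a towed rod does [13]. Indistinguishable targets have been used for deterministic tracking bounds in [14].

Section II states the problem and Section III gives the algorithm, which is analyzed in Section IV. Section V proves that its exponent is optimal. Section VI treats small tolerances about a persistently spanning orbit, and Section VII concludes. The longer proofs are in the appendix.

## II. Problem Statement

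Let $n\ge2$, and let $W$ be a standard Brownian motion in $\mathbb R^n$. The source and the agent are at $x(t)$ and $y(t)$, where
$$x(t)=x(0)+\sigma W(t),\qquad \dot y(t)=w(t).$$
Write $z=y-x$, $D=\|z\|$ and $u=z/D$, with the Euclidean norm. The direction of the zero vector is taken to be a fixed unit vector. For a unit vector $p$, put $P_p=I-pp^\top$.

**Constraint 2.1.** A control law is *admissible* if $\|w(t)\|\le v$ and $w(t)$ is a Borel function of $t$, of $\{D(s):s\le t\}$, and of a random seed independent of $W$.

The initial positions are deterministic and the law may depend on them. In particular, it has access to $y(t)$. By Girsanov's theorem [15, Sec. 5.3], the closed loop has a weak solution that is unique in law. Conditionally on the past, its continuation is the closed loop of another admissible law.

The agent is meant to orbit at a distance $d$, and the source is lost when $D$ reaches a level $r$, such as the range of the sensor. Define the time of loss and the long-run fraction of time out of range:
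$$\tau_r=\inf\{t:D(t)\ge r\},\qquad \pi_r=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P(D(t)\ge r)\,dt .$$

**Problem 2.1.** Find the best exponential rates in $r$ of $\mathbb E\tau_r$ and $\pi_r$ over all admissible laws. Attain them with a law that leaves a given circumnavigation law in charge near the source.

Itô's formula gives, with $B$ a scalar Brownian motion,
$$dD=\Big(u^\top w+\frac{(n-1)\sigma^2}{2D}\Big)dt+\sigma\,dB. \tag{2.1}$$

**Remark 2.1.** If $x(t)$ is measured, the best rate is $2v/\sigma^2$. Indeed, $w=-vu$ turns (2.1) into a scalar diffusion with stationary density proportional to $D^{n-1}e^{-2vD/\sigma^2}$. Conversely, a source that moves $2r$ away from the agent in time $r/v$ is lost under any law, and this has probability $e^{-(1+o(1))2vr/\sigma^2}$.

We shall often use the elementary bound
$$\Big\|\frac{z'}{\|z'\|}-\frac z{\|z\|}\Big\|\le\frac{2\|z'-z\|}{\|z\|}. \tag{2.2}$$
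In Sections III–V, unless stated otherwise, the units of length and time are $\sigma^2/v$ and $\sigma^2/v^2$. Thus $v=\sigma=1$, and the exponent to be established is
$$\lambda=1/\sqrt n .$$

## III. Proposed Algorithm

Choose any admissible *nominal* law, for example a circumnavigation law, and a hand-over radius $\rho\ge\max\{1,D(0)\}$. The algorithm runs in cycles. It keeps an estimate $\theta_k$ of $u$ in the closed unit ball, with $\theta_0=0$. Let $D_k$ be the distance at the start of cycle $k$.

If $D_k\le\rho$, the agent follows the nominal law for one unit of time and sets $\theta_{k+1}=\theta_k$.

If $D_k>\rho$, it performs a *recovery cycle*. Put
$$h=D_k^{1/2},\qquad \gamma=D_k^{-1/4},$$
and let $e$ be the direction of $\theta_k$. Choose, measurably in $e$, an orthonormal basis with
$$f_1+\dots+f_n=-\sqrt n\,e. \tag{3.1}$$
The agent flies $n$ consecutive legs of duration $h$, with velocities $f_1,\dots,f_n$. If $\Delta_i$ is the change of $D$ over leg $i$, the update is
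$$Y=\frac1h\sum_{i=1}^n\Delta_if_i,\qquad \theta_{k+1}=\Pi\big(\theta_k+\gamma(Y-\theta_k)\big), \tag{3.2}$$
where $\Pi$ is the projection onto the unit ball.

The agent thus moves along the edges of a cube whose main diagonal points toward the estimated source. Each leg makes the angle $\arccos(1/\sqrt n)$ with that diagonal. This is $45^\circ$ in the plane and about $54.7^\circ$ in space. The average of $\dot y\dot y^\top$ over a cycle is $I/n$, the highest level of excitation that the speed limit allows.

The corners may be rounded so that the force stays finite during recovery. Besides the speed limit, the analysis uses only that the displacement over leg $i$ is within a fixed distance $b$ of $hf_i$.

## IV. Analysis

Fix $\alpha\in(0,1)$ and define
$$\Phi_k=\alpha\lambda D_k+\tfrac12D_k^{3/4}\|\theta_k-u_k\|^2,$$
where $u_k$ is the value of $u$ at the start of cycle $k$. In this section $C$ denotes constants that depend only on $n$, $\alpha$ and $b$. The first lemma holds for every continuous motion of the source.

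**Lemma 4.1.** In a recovery cycle, let $\xi_i$ be the displacement of the source over leg $i$, and let $X=h^{-1}\sum_i\|\xi_i\|^2$. Then
$$\Phi_{k+1}-\Phi_k\le\tfrac12X-\alpha(1-\alpha)h+C\gamma(h+X). \tag{4.1}$$

*Proof.* Drop the index $k$, and use primes for values at the end of the cycle. Put $Z=h+X$ and $s=nh+\sum_i\|\xi_i\|$. Then $s\le C\sqrt{hZ}\le CZ$.

We first bound $N=Y-u$. Let $z_i$ be the value of $z$ at the start of leg $i$. Then $\Delta_i$ differs from $\|z_i+hf_i\|-\|z_i\|$ by at most $\|\xi_i\|+b$. The segment from $z_i$ to $z_i+hf_i$ lies within $s$ of $z$. By (2.2), the gradient of the norm along it is within $2s/D$ of $u$. Since $D=h^2$,
$$h|f_i^\top N|=|\Delta_i-hf_i^\top u|\le\|\xi_i\|+b+2s/h .$$
Hence $\sqrt h\|N\|\le\sqrt X+C\sqrt Z/h$, and so
$$h\|N\|^2\le X+C\gamma Z. \tag{4.2}$$

Next put $\tilde\theta=\theta-u$ and $\nu=Y-\theta$, so that $N=\tilde\theta+\nu$. By (3.1),
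$$\lambda(D'-D)=\lambda\sum_i\Delta_i=-h\,e^\top Y=-h(\|\theta\|+e^\top\nu). \tag{4.3}$$
The projection does not increase the distance to $u$, and $D^{3/4}\gamma=h$. Therefore
$$\tfrac12D^{3/4}\big(\|\theta'-u\|^2-\|\tilde\theta\|^2\big)\le h\tilde\theta^\top\nu+\tfrac12\gamma h\|\nu\|^2\le h\tilde\theta^\top\nu+C\gamma Z. \tag{4.4}$$
By (2.2) and the concavity of $D^{3/4}$,
$$\tfrac12D'^{\,3/4}\|\theta'-u'\|^2-\tfrac12D^{3/4}\|\theta'-u\|^2\le\tfrac32\gamma s+2\gamma s\le C\gamma Z. \tag{4.5}$$
Finally, since $\|\tilde\theta\|\ge1-\|\theta\|$,
$$
\begin{aligned}
-\alpha\|\theta\|-\alpha e^\top\nu+\tilde\theta^\top\nu
&=\tfrac12\|N\|^2-\tfrac12\|\nu+\alpha e\|^2+\tfrac12\alpha^2-\alpha\|\theta\|-\tfrac12\|\tilde\theta\|^2\\
&\le\tfrac12\|N\|^2-\alpha(1-\alpha)-\tfrac12(1-\|\theta\|-\alpha)^2 .
\end{aligned}
$$
Add $\alpha$ times (4.3) to (4.4) and (4.5), and apply the last inequality and (4.2). ∎

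**Theorem 4.1.** For every $\mu\in(0,\lambda)$ there is a constant $C$, depending only on $n$, $\mu$ and $b$, such that under the algorithm of Section III, for every nominal law and every $r>0$,
$$\mathbb E\tau_r\ge C^{-1}e^{\mu r-\lambda\rho}-1,\qquad \pi_r\le Ce^{\lambda\rho-\mu r}.$$

*Proof.* Choose $\alpha<1$ with $\alpha^2\lambda>\mu$, and let $V_k=e^{\alpha\Phi_k}$. Then
$$e^{\alpha^2\lambda D_k}\le V_k\le Ce^{\alpha\lambda D_k}. \tag{4.6}$$
Write $\mathbb E_k$ for expectation given the past at the start of cycle $k$.

In a recovery cycle, $X$ is conditionally chi-square with $n^2$ degrees of freedom. For large $D_k$, Lemma 4.1 gives
$$\mathbb E_kV_{k+1}\le V_k\,(1-\alpha-C\gamma)^{-n^2/2}\exp\{-h(\alpha^2(1-\alpha)-C\gamma)\}.$$
Thus there is a constant $D_*$ such that $\mathbb E_kV_{k+1}\le V_k/2$ whenever $D_k>\max\{\rho,D_*\}$.

The duration $T_k$ of any cycle is known at its start and obeys $1\le T_k\le n(1+\sqrt{D_k})$. Let $\bar D_k$ be the largest distance during the cycle. It exceeds $D_k$ by at most $T_k$ plus the largest displacement of the source. Gaussian maximal bounds give
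$$\mathbb E_ke^{a\bar D_k}\le Ce^{aD_k+C\sqrt{D_k}},\qquad 0\le a\le1. \tag{4.7}$$
By (4.6) and (4.7), $\mathbb E_kV_{k+1}\le Ce^{\lambda\rho}$ whenever $D_k\le\max\{\rho,D_*\}$. In every case, then, $\mathbb E_kV_{k+1}\le V_k/2+Ce^{\lambda\rho}$. As $D_0\le\rho$, it follows that $\sup_k\mathbb EV_k\le Ce^{\lambda\rho}$.

Using (4.6) and (4.7) once more,
$$\mathbb E\big[T_ke^{\mu\bar D_k}\big]\le C\,\mathbb EV_k\le Ce^{\lambda\rho}.$$
The first $\lceil T\rceil$ cycles cover $[0,T]$. By Markov's inequality, both $\mathbb P(\tau_r\le T)$ and $\int_0^T\mathbb P(D(t)\ge r)\,dt$ are at most $C(T+1)e^{\lambda\rho-\mu r}$. This proves the bound on $\pi_r$. For $\mathbb E\tau_r$, choose $T>0$ so that this quantity equals $1/2$, and use $\mathbb E\tau_r\ge T/2$. If no such $T$ exists, the asserted bound is trivial after enlarging $C$. ∎

## V. Optimality of the Exponent

We now show that no admissible law has a larger exponent. We shall let the bearing have a Möbius image of the uniform distribution, and move this distribution so that the measurements reveal nothing about it.

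For $\psi\in\mathbb R^n$, the vector field $p\mapsto P_p\psi$ on the unit sphere is conformal. It stretches all tangent vectors at $p$ at the rate $-p^\top\psi$. These fields and the rotations generate the Möbius group $SO^+(n,1)$. Fix a unit vector $e$, and let $\Lambda_s$ be the flow of $p\mapsto P_pe$. By the polar decomposition of Lorentz transformations, every element of the group has the form $O_1\Lambda_sO_2$, with rotations $O_1,O_2$ and $s\ge0$.

Let $dp$ be the uniform probability measure on the sphere. For a Möbius map $M$ with stretch factor $|M'(p)|$, define
$$m=\int M(p)\,dp,\qquad \Sigma=\int(M(p)-m)(M(p)-m)^\top dp,\qquad g=\exp\int\ln|M'(p)|\,dp .$$
The formula for the stretching rate shows that
$$\frac d{dt}M_t(p)=P_{M_t(p)}\psi_t\quad\text{implies}\quad\frac d{dt}\ln g=-m^\top\psi_t. \tag{5.1}$$

**Lemma 5.1.** As $s$ increases from $0$ to $\infty$, $g(\Lambda_s)$ decreases from $1$ to $0$. Every Möbius map satisfies
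$$\Sigma\le\frac gnI,\qquad \int\|P_{M(p)}m\|^2dp\le\frac{n-1}n\,g\|m\|^2,\qquad g+\frac n{n-1}\|m\|^2\ge1. \tag{5.2}$$

*Proof.* See Appendix A. ∎

Given $M$ and an agent velocity $w$, define
$$q=m^\top w+\lambda g,\qquad \psi=w-\frac{\lambda n}{n-1}m,\qquad G=g\Big(g+\frac n{n-1}\|m\|^2\Big). \tag{5.3}$$
The source with bearing $M(p)$ will be given the relative velocity
$$\beta_p=qM(p)+P_{M(p)}\psi .$$
Its radial part $q$ is the same for all $p$. The next lemma compares the growth of $Dg$ under this motion with the mean-square speed required of the source.

**Lemma 5.2.** If $\|w\|\le1$, then
$$G\ge g,\qquad g\,(q-m^\top\psi)=\lambda G,\qquad \tfrac12\int\|w-\beta_p\|^2dp\le\lambda^2G .$$

*Proof.* The first two statements follow from (5.2) and (5.3). For the third, use the orthogonal decomposition
$$w-\beta_p=\big((M(p)-m)^\top w-\lambda g\big)M(p)+\frac{\lambda n}{n-1}P_{M(p)}m .$$
By (5.2) and $\lambda^2=1/n$,
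$$\int\|w-\beta_p\|^2dp\le w^\top\Sigma w+\lambda^2g^2+\frac{\lambda^2n}{n-1}g\|m\|^2\le\lambda^2g+\lambda^2G\le2\lambda^2G.\qquad∎$$

Whatever the agent does, the source can therefore increase $Dg$ at an average cost of at most $\lambda$ per unit. A change of measure turns this into a bound on the probability of escape.

**Lemma 5.3.** For every $\eta\in(0,1)$ there are $K$ and $r_0$, depending only on $n$ and $\eta$, such that for every admissible law, every $z(0)$ and every $r\ge r_0$,
$$\mathbb P(\tau_r\le Kr)\ge e^{-(\lambda+5\eta)r}.$$

*Proof.* See Appendix B. ∎

**Theorem 5.1.** For every $\mu>\lambda$ there is a constant $C$, depending only on $n$ and $\mu$, such that for every admissible law, every $z(0)$ and every $r>0$,
$$\mathbb E\tau_r\le Ce^{\mu r},\qquad \pi_r\ge C^{-1}e^{-\mu r}.$$

*Proof.* Choose $\eta\in(0,1)$ with $\lambda+5\eta<\mu$. By monotonicity in $r$, we may assume $r\ge r_0$. Apply Lemma 5.3 conditionally on successive intervals of length $Kr$. This gives $\mathbb E\tau_r\le Kr\,e^{(\lambda+5\eta)r}$.

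For $\pi_r$, apply the lemma at the level $r+1$. If $D(\tau)\ge r+1$ at a stopping time $\tau$, then for $0\le s\le1$,
$$D(\tau+s)\ge r-u(\tau)^\top\big(W(\tau+s)-W(\tau)\big).$$
Thus $D(\tau+s)\ge r$ with conditional probability at least $1/2$. In every interval of length $K(r+1)+1$, the expected time spent with $D\ge r$ is therefore at least $\frac12e^{-(\lambda+5\eta)(r+1)}$. ∎

Combining Theorems 4.1 and 5.1 and restoring the units gives the solution of Problem 2.1.

**Theorem 5.2.** Fix $n\ge2$, $v>0$, $\sigma>0$ and the initial positions. With the supremum and infimum taken over all admissible laws,
$$\lim_{r\to\infty}\frac1r\ln\sup\mathbb E\tau_r=-\lim_{r\to\infty}\frac1r\ln\inf\pi_r=\frac v{\sigma^2\sqrt n}.$$
For every nominal law and every fixed $\rho\ge\max\{\sigma^2/v,D(0)\}$, the algorithm of Section III attains both limits.

**Remark 5.1.** To match the exponent of an agent that sees the source, an agent that measures distance must be $2\sqrt2$ times as fast in the plane, and $2\sqrt3$ times as fast in space.

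## VI. Small Tolerances and Persistent Excitation

A theme of [1] is that the orbit itself supplies the excitation needed for estimation. We show that for small range tolerances it supplies enough to match position measurements. In this section the units are chosen so that $v=d=1$, and $\sigma\to0$. For $0<R<1$, let
$$\bar\tau_R=\inf\{t:|D(t)-1|\ge R\}.$$

**Assumption 6.1.** The desired orbit $y^*:\mathbb R\to\mathbb R^n$ is continuously differentiable, with $\|y^*\|=1$, $\|\dot y^*\|\le1/2$ and $z(0)=y^*(0)$. There are $T_1,\alpha_1>0$ such that on every interval $J$ of length $T_1$,
$$\int_J(y^*-\bar y^*)(y^*-\bar y^*)^\top ds\ge\alpha_1I, \tag{6.1}$$
where the bar denotes the average over $J$.

Condition (6.1) is the analogue, for positions, of the persistent spanning condition in [1]. It holds for every periodic orbit that does not lie in an affine hyperplane.

For $t<0$ set $x(t)=x(0)$ and $y(t)=x(0)+y^*(t)$. The agent can generate these data itself. With $J_t=[t-1-T_1,t-1]$, $\bar y$ the average of $y$ over $J_t$, and $\dagger$ the pseudoinverse, define
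$$\hat x(t)=\frac12\Big[\int_{J_t}(y-\bar y)(y-\bar y)^\top ds\Big]^\dagger\int_{J_t}(y-\bar y)(\|y\|^2-D^2)\,ds. \tag{6.2}$$
This is a delayed least squares estimate based on the linear parametrization of [1], [3]. Let $p$ be the direction of $y-\hat x$. For $\delta>0$, put $\phi=\operatorname{sat}((D-1)/\delta)$, where sat clips to $[-1,1]$. The control law is
$$w=-\phi\,p+(1-|\phi|)\,P_p\big(\dot y^*+\tfrac12y^*\big). \tag{6.3}$$
It is admissible and contains no probing term.

**Theorem 6.1.** Let Assumption 6.1 hold and let $\delta_0>0$. There is $R_0\in(0,1)$, depending only on $n$, $T_1$, $\alpha_1$ and $\delta_0$, with the following property. For fixed $0<R\le R_0$ and $0<\delta<R/2$, under (6.2)–(6.3), the probability that
$$|D(t)-1|<R\quad\text{and}\quad\|z(t)-y^*(t)\|<\delta_0\qquad\text{for all }t\le e^{(2R-3\delta)/\sigma^2}$$
tends to one as $\sigma\to0$. Moreover,
$$\lim_{\sigma\to0}\sigma^2\ln\sup\mathbb E\bar\tau_R=2R, \tag{6.4}$$
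whether the supremum is over admissible laws or over all speed-limited causal laws that measure $x(t)$.

*Proof.* See Appendix C. ∎

**Remark 6.1.** Some restriction on $R$ is necessary. Since $\bar\tau_R\le\tau_{1+R}$, Theorem 5.1 shows that for admissible laws
$$\limsup_{\sigma\to0}\sigma^2\ln\sup\mathbb E\bar\tau_R\le(1+R)/\sqrt n .$$
Hence (6.4) fails for admissible laws once $R>1/(2\sqrt n-1)$. This is about 55% of the orbit radius in the plane and 41% in space.

**Remark 6.2.** The two laws can be combined. Use (6.3) as the nominal law in Section III, with $\rho$ equal to twice the orbit radius. No recovery cycle starts before $\bar\tau_R$. For small $\sigma$, the combined law therefore follows the orbit as in Theorem 6.1 and also attains the exponent of Theorem 5.2.

## VII. Future Work and Concluding Remarks

We have found the optimal escape exponent for a Brownian source observed through its distance, and a law that attains it. Near a persistently spanning orbit, distance is as good as position. For large excursions it is worse by exactly the factor $2\sqrt n$.

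The exact exponent for intermediate tolerances remains open, as do the subexponential factors. We have also assumed exact measurements, and the converse bounds are proved in this favourable setting. It would be useful to find the optimal exponent under the log-normal measurement noise simulated in [1].

## References

[1] I. Shames, S. Dasgupta, B. Fidan, and B. D. O. Anderson, "Circumnavigation using distance measurements (extended version)," arXiv:0905.4305, 2009.

[2] I. Shames, S. Dasgupta, B. Fidan, and B. D. O. Anderson, "Circumnavigation using distance measurements under slow drift," *IEEE Trans. Automatic Control*, vol. 57, pp. 889–903, 2012.

[3] S. H. Dandach, B. Fidan, S. Dasgupta, and B. D. O. Anderson, "A continuous time linear adaptive source localization algorithm, robust to persistent drift," *Systems & Control Letters*, vol. 58, 2009.

[4] A. S. Matveev, H. Teimoori, and A. V. Savkin, "Range-only measurements based target following for wheeled mobile robots," *Automatica*, vol. 47, 2011.

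[5] F. Dong, K. You, L. Xie, and Q. Hu, "Coordinate-free circumnavigation of a moving target via a PD-like controller," arXiv:2002.06507.

[6] A. A. Feldbaum, "Dual control theory, I–IV," *Automation and Remote Control*, vols. 21–22, 1960–1961.

[7] D. Alspach, "Dual control based on approximate a posteriori density functions," *IEEE Trans. Automatic Control*, vol. 17, pp. 689–693, 1972.

[8] O. Kjellqvist, "Minimax dual control with finite-dimensional information state," arXiv:2312.05156.

[9] V. E. Beneš, L. A. Shepp, and H. S. Witsenhausen, "Some solvable stochastic control problems," *Stochastics*, vol. 4, 1980.

[10] R. P. Anderson and D. Milutinović, "A stochastic approach to Dubins vehicle tracking problems," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[11] P. Dupuis and H. J. Kushner, "Minimizing escape probabilities: a large deviations approach," *SIAM J. Control and Optimization*, vol. 27, 1989.

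[12] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Processing*, vol. 44, 1996.

[13] M. Levi and S. Tabachnikov, "On bicycle tire tracks geometry, hatchet planimeter, Menzin's conjecture, and oscillation of unicycle tracks," *Experimental Mathematics*, vol. 18, 2009.

[14] K. Klein and S. Suri, "Trackability with imprecise localization," arXiv:1312.6573.

[15] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[16] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

## Appendix

### A. Proof of Lemma 5.1

The inequalities are invariant under rotations, so take $M=\Lambda_s$. Put $k=n-1$ and $\chi=e^\top\Lambda_s(p)$. Let $\mathbb E$ denote the average over $p$, and let primes denote derivatives in $s$.

Since $\chi'=1-\chi^2$, we have $\chi=\tanh(s+U)$, where $U=\operatorname{artanh}(e^\top p)$ has density proportional to $\cosh^{-k}$. Define
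$$a=\mathbb E\chi,\qquad c=\frac1k\,\mathbb E(1-\chi^2),\qquad \Delta=nc-1+a^2 .$$
By symmetry $m=ae$. The matrix $\Sigma$ has the eigenvalue $c$ on $e^\perp$ and the eigenvalue $1-kc-a^2=c-\Delta$ along $e$. Also $a'=kc$, and $g'=-ag$ by (5.1). At $s=0$ we have $a=0$, $c=1/n$ and $g=1$. As $a$ increases to $1$, $g$ decreases to $0$.

Integration by parts against the density of $U$ gives $c=\mathbb E[\chi\tanh U]$. Averaging the identity
$$\chi-\tanh U=(1-\chi\tanh U)\tanh s$$
then gives $c=1-a\coth s$ for $s>0$. Differentiating,
$$c'=(1-nc)\coth s-a=-ac-\Delta\coth s. \tag{A.1}$$
It follows that
$$\Delta'=(n-2)ac-n\Delta\coth s .$$
Thus $\Delta\sinh^ns$ is nondecreasing, and $\Delta\ge0$. By (A.1) and $g'=-ag$, the ratio $c/g$ is nonincreasing. Hence $c\le g/n$ and $\Sigma\le cI\le(g/n)I$. The second inequality of (5.2) follows because $\int\|P_{M(p)}m\|^2dp=a^2kc$.

For the third, put $F=g+na^2/k$. Then
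$$F'=ag\,(2nc/g-1).$$
Since $c/g$ is nonincreasing, $F'$ can change sign only from positive to negative. As $F(0)=1$ and $F(\infty)=n/k>1$, we have $F\ge1$ throughout. ∎

### B. Proof of Lemma 5.3

By conditioning on the seed, we may assume that the law is deterministic. We have $D(\eta r)\ge-\eta r-u(0)^\top W(\eta r)$. For large $r$, this gives $D(\eta r)\ge\eta r$ with probability at least $e^{-3\eta r}$. Restarting at that time, it suffices to prove the lower bound $e^{-(\lambda+2\eta)r}$ when $\eta r\le D(0)<r$.

Divide lengths and times by $r$, and put $\epsilon=r^{-1/2}$. Under the closed-loop measure $\mathbb P$, the process $z$ now has drift $w$ and noise intensity $\epsilon^2$, and $\eta\le D(0)<1$. All estimates below are uniform in the law and in such $z(0)$.

**Step 1: the alternative measures.** Let $g_0\in(0,1)$ be a small number, to be fixed in terms of $n$ and $\eta$. Set
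$$K_0=\lambda^{-1}\ln\frac2{\eta g_0},\qquad S=K_0\wedge\inf\{t:D(t)\notin(\eta g_0/2,1)\}.$$
Let $M_0=\Lambda_s$, with $e=u(0)$ and $s$ chosen so that $g(M_0)=g_0$. Taking the trace in the first inequality of (5.2) gives $1-\|m\|^2\le g_0$. Hence
$$\int\|M_0(p)-u(0)\|^2dp=2(1-\|m\|)\le2g_0. \tag{B.1}$$

For $t\le S$, define $M_t$ by
$$\frac d{dt}M_t(p)=\frac1{D(t)}P_{M_t(p)}\psi_t, \tag{B.2}$$
where $q_t$, $\psi_t$ and $G_t$ are given by (5.3) for $M_t$ and $w(t)$. This is an ordinary differential equation on the Möbius group. It is smooth in $M$ and measurable in $t$, and its generator $\psi_t/D(t)$ is bounded. It therefore has a unique solution on $[0,S]$. Note that $w$, $M_t$, $q_t$, $\psi_t$ and $G_t$ are causal functions of the path of $D$ alone.

Let $O_p$ be a plane rotation, chosen measurably in $p$, that takes $M_0(p)$ to $u(0)$. Thus $\|O_p-I\|=\|M_0(p)-u(0)\|$. Let $\mathbb Q_p$ be obtained from $\mathbb P$ by changing the drift of $z$ on $[0,S]$ to
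$$\tilde\beta_p=q_tu+P_uO_p\psi_t .$$
This drift is bounded by an absolute constant. By Girsanov's theorem, the relative entropy of $\mathbb Q_p$ with respect to $\mathbb P$ is
$$H_p=\frac r2\,\mathbb E_{\mathbb Q_p}\int_0^S\|w-\tilde\beta_p\|^2dt. \tag{B.3}$$

Under $\mathbb Q_p$, up to time $S$,
$$dD=\Big(q_t+\frac{(n-1)\epsilon^2}{2D}\Big)dt+\epsilon\,dB$$
for a scalar Brownian motion $B$. The drift is a bounded causal function of $D$ that does not involve $p$. By uniqueness in law, **the distribution $\mathbb Q$ of the stopped distance path is the same for all $p$.**

**Step 2: the source escapes under $\mathbb Q$.** Put $\Xi=Dg$, where $g=g(M_t)$. By (5.1), (B.2) and Lemma 5.2,
$$d\Xi=\Big(\lambda G_t+\frac{(n-1)\epsilon^2g}{2D}\Big)dt+\epsilon g\,dB. \tag{B.4}$$
Since $0\le\Xi\le D\le1$ on $[0,S]$, taking expectations gives
$$\lambda\,\mathbb E_{\mathbb Q}\int_0^SG_t\,dt\le1. \tag{B.5}$$

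By Doob's inequality, the martingale term of (B.4) stays within $\eta g_0/4$ of zero with probability at least $1-16K_0\epsilon^2/(\eta g_0)^2$. On that event, $G_t\ge g\ge\Xi$ and Gronwall's inequality give
$$D(t)\ge\Xi(t)\ge\tfrac34\eta g_0e^{\lambda t},\qquad t\le S .$$
This rules out both $D(S)=\eta g_0/2$ and $S=K_0$. Thus the event $\mathcal A=\{D(S)=1\}$ satisfies $\mathbb Q(\mathcal A)\to1$ as $r\to\infty$.

**Step 3: the entropy bound.** Under $\mathbb Q_p$, with $\tilde W$ a Brownian motion,
$$du=\frac1DP_uO_p\psi_t\,dt-\frac{(n-1)\epsilon^2}{2D^2}u\,dt+\frac\epsilon DP_u\,d\tilde W .$$
By (B.2), $O_pM_t(p)$ solves the same equation with the two terms containing $\epsilon$ removed, and it has the same initial value. Since $D\ge\eta g_0/2$, the inequalities of Doob and Gronwall give
$$\mathbb E_{\mathbb Q_p}\sup_{t\le S}\|u(t)-O_pM_t(p)\|\le C(n,\eta,g_0)\,\epsilon .$$
Moreover, with an absolute constant $C$,
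$$\|\tilde\beta_p-\beta_p\|\le C\big(\|u-O_pM_t(p)\|+\|O_p-I\|\big).$$

Now replace $\tilde\beta_p$ by $\beta_p$ in (B.3) and average over $p$. The quantity $w-\beta_p$ depends only on $p$ and the distance path, whose distribution does not depend on $p$. Fubini's theorem and (B.1) therefore give
$$\frac1r\int H_p\,dp\le\mathbb E_{\mathbb Q}\int_0^S\frac12\int\|w-\beta_p\|^2dp\,dt+CK_0\sqrt{g_0}+o(1).$$
By Lemma 5.2 and (B.5), the first term on the right is at most $\lambda$. Fix $g_0$ so small that $CK_0\sqrt{g_0}\le\eta$. Then some $p$ has $H_p\le(\lambda+\eta+o(1))r$.

Finally, the data processing inequality for relative entropy gives
$$\mathbb Q_p(\mathcal A)\ln\frac1{\mathbb P(\mathcal A)}\le H_p+\ln2 .$$
By Step 2, $\mathbb P(\mathcal A)\ge e^{-(\lambda+2\eta)r}$ for large $r$. The lemma follows with $K=K_0+1$. ∎

### C. Proof of Theorem 6.1

Put $L=T_1+1$, and let $\omega(t)$ be the diameter of $x([t-L,t])$. Reduce $\delta_0$ so that $\delta_0\le1/4$, and so that a perturbation of $y^*$ of size $2\delta_0$ preserves (6.1) with $\alpha_1/2$ in place of $\alpha_1$. Let $\omega_0\le\delta_0$ be a small number to be fixed below, and let $R\le\omega_0$. The constants $C$ and $C_1$ depend only on $n$, $T_1$ and $\alpha_1$.

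Let $T=e^{(2R-3\delta)/\sigma^2}$, and let $\tau$ be the first time at which $|D-1|=R$ or $\|z-y^*\|=\delta_0$. Consider three events:

- $\mathcal B_1$: $\omega(t)\ge\omega_0$ for some $t\le T$.
- $\mathcal B_2$: $|\sigma\int_j^t\phi\,dB|\ge\omega_0$ for some integer $j\in[0,T]$ and some $t\in[j,j+1]$.
- $\mathcal B_3$: for some $t_0\in[0,T]$ and $s\in[0,1]$, we have $\omega(t_0)\le\omega_0$ and
$$\|x(t_0+s)-x(t_0)\|\ge R-\delta+s\big(1-C_1\omega(t_0)^2\big).$$

Suppose that $\tau\le T$ and that neither $\mathcal B_1$ nor $\mathcal B_2$ occurs. We show that $\mathcal B_3$ then occurs, provided $\sigma$ is small.

**Step 1: the estimator.** For $t\le\tau$, the path $y$ on $J_t$ is within $2\delta_0$ of a translate of $y^*$. The Gramian in (6.2) is thus at least $\alpha_1I/2$. For any fixed point $x^\circ$,
$$\|y\|^2-D^2=2y^\top x^\circ-\|x^\circ\|^2+\big(\|y-x^\circ\|^2-D^2\big).$$
Substituting in (6.2) gives
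$$\|\hat x(t)-x^\circ\|\le C\max_{s\in J_t}\|x(s)-x^\circ\|, \tag{C.1}$$
whenever the maximum is at most one. With $x^\circ=x(t)$, (C.1) and (2.2) give $\|p-u\|\le C\omega_0$.

**Step 2: the orbit is followed.** By (2.1) and (6.3), up to time $\tau$ the drift of $D$ is within $C\omega_0$ of $-\phi$. Apply Itô's formula to $\int_0^{D-1}\operatorname{sat}(s/\delta)\,ds$, which has a Lipschitz derivative and takes values in $[0,R]$. For integers $j\ge0$ and $j\le t\le(j+1)\wedge\tau$, this gives
$$\int_j^t\phi^2ds\le R+C\omega_0+\frac{\sigma^2}{2\delta}+\omega_0\le C\omega_0 .$$
Put $F(t,z)=P_{z/\|z\|}(\dot y^*+y^*/2)$. Then $\int_j^t\|w-F(s,z)\|\,ds\le C\sqrt{\omega_0}$. The source moves at most $\omega_0$ on $[j,t]$. By Gronwall's inequality, $z$ stays within $C\sqrt{\omega_0}$ of the solution of
$$\dot\zeta=F(t,\zeta),\qquad\zeta(j)=u(j).$$
This solution lies on the unit sphere. The quantity $E=\frac12\|\zeta-y^*\|^2$ starts at most $1/2$, and obeys
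$$\dot E=-E\big(1-E/2+\zeta^\top\dot y^*\big)\le-E/4 .$$
Consequently,
$$\|z(t)-y^*(t)\|\le e^{-(t-j)/8}\|z(j)-y^*(j)\|+C\sqrt{\omega_0}.$$
Iterating, $\|z-y^*\|\le C\sqrt{\omega_0}$ on $[0,\tau]$. For small $\omega_0$ this is less than $\delta_0$. Hence $|D(\tau)-1|=R$.

**Step 3: the last excursion.** Let $t_0$ be the last time before $\tau$ at which $|D-1|=\delta$, and let $t_1=\tau\wedge(t_0+1)$. On $[t_0,t_1]$ we have $w=-p$ if $D>1$, and $w=p$ if $D<1$.

Because of the delay in (6.2), $J_t\subset[t_0-L,t_0]$ on this interval. Thus (C.1) gives $\|\hat x(t)-x(t_0)\|\le C\omega(t_0)$. Also $\|y(t)-x(t_0)\|\ge1/2$. The cosine of the angle between $p$ and $y(t)-x(t_0)$ is therefore at least $1-C_1\omega(t_0)^2$, and this defines $C_1$. Fix $\omega_0$ so that in addition $C_1\omega_0^2\le1/2$.

It follows that $\|y(t)-x(t_0)\|$ decreases, if $D>1$, or increases, if $D<1$, at a rate of at least $1-C_1\omega(t_0)^2$. By the triangle inequality,
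$$\|x(t_1)-x(t_0)\|\ge|D(t_1)-1|-\delta+(t_1-t_0)\big(1-C_1\omega(t_0)^2\big).$$
If $t_1=t_0+1$, the right side is at least $1/2$, and $\mathcal B_1$ would occur. Hence $t_1=\tau$, and $\mathcal B_3$ occurs.

**Step 4: probabilities.** Set
$$R_0=\frac1{4L}\min\{\omega_0^2,\,1/C_1\}.$$
Schilder's theorem [16, Thm. 5.2.3] states that, on a fixed time interval, $\sigma W$ lies in a closed set of paths with probability at most $e^{-(\mathcal I+o(1))/\sigma^2}$. Here $\mathcal I$ is the infimum over the set of the energy $\frac12\int\|\dot x\|^2$.

Restrict $t$ in $\mathcal B_1$, and $t_0$ in $\mathcal B_3$, to an interval $[j,j+1]$. The resulting sets of paths are closed. By stationarity of the increments, their probabilities are the same for all $j\ge L$. A path in the first set has energy at least $\omega_0^2/(2L)\ge2R$. A path in the second, with $\omega=\omega(t_0)$, has energy at least
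$$\frac{\omega^2}{2L}+\frac{\big(R-\delta+s(1-C_1\omega^2)\big)^2}{2s}\ \ge\ \frac{\omega^2}{2L}+2(R-\delta)(1-C_1\omega^2)\ \ge\ 2(R-\delta).$$
For $\mathcal B_2$, the exponential martingale inequality gives a probability of at most $2e^{-\omega_0^2/(2\sigma^2)}\le2e^{-2R/\sigma^2}$ for each $j$. Summing over $j\le T$,
$$\mathbb P(\tau\le T)\le(T+1)\,e^{-(2R-2\delta+o(1))/\sigma^2}\to0 .$$
This proves the first assertion. Since $\delta$ is arbitrary, it also proves the lower bound in (6.4).

For the upper bound, consider any speed-limited causal law, with or without position measurements. Before $\bar\tau_R$, the drift in (2.1) has magnitude at most $1+C\sigma^2$. From any state in the annulus, the nearer boundary is within a distance $R$. An increment of $\sigma B$ of size $2R+C\sigma^2R$ toward that boundary, over a time $R$, forces an exit. This has conditional probability $e^{-(2R+o(1))/\sigma^2}$. Applying the bound on successive intervals gives $\mathbb E\bar\tau_R\le R\,e^{(2R+o(1))/\sigma^2}$. ∎
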